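# Mixing Time of Distributed Drift-Plus-Penalty with Delayed Feedback: Quadratic for One Constraint, Exponential for Two

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the distributed Drift-Plus-Penalty (DPP) algorithm, users coordinate through virtual queues that are updated with a delay of $D$ slots. The queues make the cost and the penalties dependent across time, even when the states are independent. We ask how long this dependence lasts when $D$ is large. For one constraint, we find the asymptotic form of the $\beta_1$ mixing coefficient. It oscillates with a period of order $D$ and decays on the time scale $D^2$, which determines the mixing time together with its leading constant. For two constraints, we give an instance satisfying the same assumptions whose mixing time is $e^{\Theta(D)}$. Started from empty queues, the algorithm locks into one of two cyclic schedules and remembers its choice for an exponentially long time.

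**Index terms:** Drift-plus-penalty, delayed feedback, mixing coefficient, phase diffusion, metastability.

## I. Introduction

The DPP algorithm minimizes a time average cost subject to time average constraints by keeping one virtual queue per constraint [1]. Neely [2] gave a distributed version in which the queues serve as common information and are updated with a delay $D$. For every $D$, its expected long-run cost is within $\mathcal O((1+D)/V)$ of the optimum, where $V$ is the weight on the cost. Sample path guarantees for the centralized algorithm appear in [3].

Bharath and Vaishali [4] studied high probability guarantees for the distributed algorithm. Their approach rests on the $\beta_1$ mixing coefficient, which measures the dependence between the costs in two distant slots. They state an exponential bound on it when $\kappa D<\log 3$, where $e^\kappa$ bounds the likelihood ratios between strategies, and they caution that such decay may fail for larger delays.¹ On a fixed problem, this condition excludes all large $D$. This leads to the question studied here: *how long does the algorithm remember its past when the feedback is slow?*

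Stale information is known to cause oscillations in queueing systems [5]. For deterministic scalar relay systems with delay, Fridman, Fridman and Shustin [6] showed that only the slowest oscillation is stable. Ohira and Milton [7] introduced delayed random walks, whose oscillating correlations were computed for linear feedback in [8]. Giacomin, Poquet and Shapira [9] proved that weak noise makes the phase of a limit cycle diffuse. That principle underlies our first theorem. However, their result concerns smooth finite-dimensional diffusions started near the cycle. Here the feedback is discontinuous, the dimension grows with $D$, and the mixing coefficient involves all times, including those after the oscillation has been destroyed by noise. Noise-driven switching between delay-induced modes has been studied for phase oscillators [10]. To our knowledge, the mixing time of DPP at large delay has not been determined before.

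¹ We do not use the bound of [4]. Its proof takes the one-step Dobrushin coefficient of the chain of queues and penalties to be below one. Two states that lead to different queue values have transition laws with disjoint supports, so that coefficient equals one.

### A. Main Contribution of the Paper

1. For one constraint, we obtain a formula for the $\beta_1$ coefficient whose error vanishes as $D\to\infty$ (Theorem 1). The mixing time is $(x_\epsilon+o(1))D^2$, with $x_\epsilon$ explicit. No relation between $\kappa$ and $D$ is needed.
2. For two constraints, we construct a fixed instance with six strategies whose mixing time is at least $e^{cD}$ (Theorem 2). Such an instance exists for every $\kappa>0$.
3. Under a lattice condition, which this instance satisfies, the mixing time is at most $e^{CD}$ for any number of constraints (Theorem 3).

Sec. II gives the model and Sec. III states the results. Sec. IV develops the lemmas behind them, Sec. V evaluates an example, and Sec. VI concludes. Proofs are in the appendices.

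**Notation:** The instance is fixed and limits are taken as $D\to\infty$. The constants $c,C>0$, and those in $\mathcal O(\cdot)$, depend only on the instance. "W.h.p." means with probability $1-o(1)$, uniformly in the other parameters. The total variation norm is half the $\mathcal L_1$ norm.

## II. Motivation and Problem Statement

Consider a sensor that reports an observation whenever its value reaches a threshold, subject to an average power budget. DPP raises the threshold when the power queue is high and lowers it when the queue is low. With delay, the queue keeps rising for $D$ slots after the threshold has been raised. The sensor therefore alternates between long frugal and long wasteful periods. Its power consumption now predicts its consumption many periods later, until noise has shifted the timing of the periods.

We use the model of [2], [4], with states $\omega(t)$ that are i.i.d. on a finite set and have a known distribution. All dependence across time is then created by the algorithm. A *pure strategy* assigns to each user a map from its own observation to an action. In slot $t$, the users apply a strategy $m_t$ from a given list of $F$ pure strategies. Together with $\omega(t)$, this determines the cost $p_0(t)$ and the penalties $p_1(t),\dots,p_K(t)$. The time average of $p_k$ must not exceed $c_k$, $k=1,\dots,K$.

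Under strategy $m$, let $p_k$ have law $\nu_{k,m}$ and mean $r_k^{(m)}$. The *drift* of $m$ is $d^{(m)}\triangleq(r_k^{(m)}-c_k)_{k=1}^K$.

**Assumption 1:** The vector $(p_k-c_k)_{k=1}^K$ has the same support $\Xi$ under every strategy.

This follows from the likelihood ratio condition of [4] with any finite $\kappa$. Let $B\triangleq\max_{\xi\in\Xi}\|\xi\|$.

**Assumption 2:** The dual function $q(\lambda)\triangleq\min_m\{r_0^{(m)}+\lambda\cdot d^{(m)}\}$ has a unique maximizer $\lambda^*$ on $\mathbb R_+^K$, and all coordinates of $\lambda^*$ are positive.

**Definition 1:** Let $\mathbb P^k_t$ and $\mathbb P^k_{t,t+s}$ be the laws of $p_k(t)$ and $(p_k(t),p_k(t+s))$. The $\beta_1$ coefficient [4] of $p_k$, after a waiting time $\alpha$, is
$$\beta^{(k)}(s,\alpha)\triangleq\sup_{t\ge\alpha}\big\|\mathbb P^k_{t,t+s}-\mathbb P^k_t\otimes\mathbb P^k_{t+s}\big\|_{\rm TV}.$$
The mixing time $t^{(k)}_{\rm mix}(\epsilon,\alpha)$ is the least $s$ such that $\beta^{(k)}(s',\alpha)\le\epsilon$ for all $s'\ge s$.

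## III. Algorithm and Main Results

### A. The DPP Algorithm

**Algorithm** [2]: Set $Q_t=0\in\mathbb R^K$ for $0\le t\le D$.

- **Step 1:** In slot $t$, choose $m_t$ to minimize $Vr_0^{(m)}+Q_t\cdot d^{(m)}$.
- **Step 2:** For $t\ge D$, receive $\xi_t\triangleq(p_k(t-D)-c_k)_{k=1}^K$ and set $Q_{t+1}=\max\{Q_t+\xi_t,0\}$.

We number the strategies so that $d_1^{(m)}$ is nondecreasing, and break ties by the smallest index.

### B. One Constraint

Let $K=1$. The dual function has slope $b>0$ just below $\lambda^*$ and slope $-a<0$ just above it. Denote by $-$ and $+$ the strategies chosen when $Q_t/V$ is just below and just above $\lambda^*$. Their drifts are $b$ and $-a$, respectively. Let $v_-$ and $v_+$ be the variances of $p_1$ under them. Define
$$P\triangleq\frac{(a+b)^2}{ab},\qquad \theta\triangleq\frac b{a+b},\qquad \Lambda\triangleq\frac{(a^3+b^3)(av_-+bv_+)}{(a+b)^6},$$
and, with $\Delta_k\triangleq\|\nu_{k,+}-\nu_{k,-}\|_{\rm TV}$,
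$$\Phi_k(x,z)\triangleq\frac{4\Delta_k^2}{\pi^2}\left|\sum_{j\ge1}\frac{\sin^2(\pi j\theta)}{j^2}\,e^{-2\pi^2j^2\Lambda x}\cos(2\pi jz)\right|.$$

**Theorem 1:** Let $K=1$, and let **Assumptions 1–2** hold. There are constants $C_0>0$ and $\chi$ such that the following holds with $L\triangleq PD+\chi$. If $V\ge C_0D$ and $\alpha\ge2V\lambda^*/b+D^3$, then for $k=0,1$ and every $x_0>0$,
$$\lim_{D\to\infty}\ \sup_{s\ge x_0D^2}\left|\beta^{(k)}(s,\alpha)-\Phi_k\!\left(\frac s{D^2},\frac sL\right)\right|=0.$$

*Proof:* See Appendix F. ∎

The function $\Phi_k(x,z)$ is largest when $z$ is an integer. If $\Delta_k>0$, then $\Phi_k(x,0)$ decreases continuously and strictly from $2\Delta_k^2\theta(1-\theta)$ to zero. Since $L=o(D^2)$, we obtain the mixing time.

**Corollary 1:** In the setting of Theorem 1, let $0<\epsilon<2\Delta_k^2\theta(1-\theta)$, and let $x_\epsilon$ solve $\Phi_k(x_\epsilon,0)=\epsilon$. Then
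$$t^{(k)}_{\rm mix}(\epsilon,\alpha)=(x_\epsilon+o(1))D^2.$$

### C. Two or More Constraints

**Theorem 2:** For every $\kappa>0$, there is an instance with $K=2$, $F=6$ and $\Xi=\{-1,0,1\}^2$ that satisfies **Assumptions 1–2** and has the following properties.

1. The likelihood ratios of $(p_0,p_1,p_2)$ between any two strategies are at most $e^\kappa$.
2. There are $c,\epsilon_0>0$ such that, for all large $D$, all $V\in[D^3,e^{\sqrt D}]$ and all $\alpha\le e^{cD}$,
$$t^{(0)}_{\rm mix}(\epsilon_0,\alpha)\ge e^{cD}.$$

*Proof:* See Appendix H. ∎

**Theorem 3:** Let **Assumptions 1–2** hold. Suppose that $\Xi\subset\mathbb Z^K$ contains the origin and the $2K$ signed unit vectors. There is a constant $C$ such that, for all $D\ge1$, $V>0$, $\alpha\ge D+CV$, $0<\epsilon<1$ and $0\le k\le K$,
$$t^{(k)}_{\rm mix}(\epsilon,\alpha)\le e^{CD}\log(2/\epsilon).$$

*Proof:* See Appendix I. ∎

The choice $V=D^3$, $\alpha=D^4$ is allowed in all three theorems. For the same parameters, a second constraint can thus raise the mixing time from $\Theta(D^2)$ to $e^{\Theta(D)}$. This does not conflict with the guarantee of [2], since what the algorithm remembers is a choice between equally good schedules.

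## IV. Analysis of the Mixing Coefficient

Let $\mathcal F_t\triangleq\sigma(\omega(u):u<t-D)$. Then $Q_t$ and $m_t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the increment $\xi_t$ has the law associated with strategy $m_{t-D}$. Hence $Z_t\triangleq(Q_{t-D},\dots,Q_t)$ is a Markov chain, and
$$M_t\triangleq\sum_{u=D}^{t-1}\big(\xi_u-d^{(m_{u-D})}\big)$$
is a martingale with bounded increments. Also, $p_k(t)$ is $\mathcal F_{t+D+1}$-measurable, and its law given $\mathcal F_t$ is $\nu_{k,m_t}$.

### A. Phase Diffusion when $K=1$

Let $X_t\triangleq Q_t-V\lambda^*$. Call slot $t$ *high* if $X_t\ge0$ and *low* otherwise. If $\Xi$ generates a lattice, we round $V\lambda^*$ up to a lattice point in this definition, which changes no slot's side. By concavity of $q$, high slots use strategies of drift at most $-a$, and low slots use strategies of drift at least $b$. We choose $C_0$ so that
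$$|X_t|\le2BPD\ \Longrightarrow\ m_t\in\{+,-\}\ \text{ and }\ X_{t+1}=X_t+\xi_t.\tag{1}$$
In this range, $+$ is used exactly in the high slots.

Slot $t$ is *settled* if the slots $t-D,\dots,t$ are all on the same side. It is a *clean crossing* if $t-1$ is settled and $t$ is on the other side. Let $T_0<T_1<\cdots$ be the clean crossings, and note that $T_{j+1}>T_j+D$.

Noise will occasionally push the queue into a fast oscillation with no settled slots. The first lemma shows that leaving such a state has only subexponential cost. It is a stochastic counterpart of the instability found in [6].

**Lemma 1:** For large $D$ and from any state, the probability of reaching a settled slot within $D^2$ slots is at least $\exp(-D^{0.85})$.

*Proof:* See Appendix B. ∎

Let $h\triangleq D^{0.95}$ and $G_j\triangleq\{\max_{0\le u\le PD}|M_{T_j+u}-M_{T_j}|\le h\}$. By Azuma's inequality,
$$\Pr\{G_j^c\mid\mathcal F_{T_j}\}\le2\exp(-cD^{0.9}).\tag{2}$$
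Let $N_j$ count the slots in $[T_j,T_j+D]$ that are on the opposite side from $T_j$.

**Lemma 2:** For large $D$, the following hold.

(a) Suppose that $T_j$ is an upward crossing and $G_j$ occurs. Then $T_{j+1}$ is downward, every slot in $(T_j+h/b,T_{j+1})$ is high, and $|X_t|\le bD+\mathcal O(h)$ on $[T_j,T_{j+1}]$. Moreover,
$$T_{j+1}-T_j=\Big(1+\frac ba\Big)D+\frac{M_{T_{j+1}}-M_{T_j}}a+\zeta_j,\qquad \zeta_j\triangleq\frac{|X_{T_j}|+|X_{T_{j+1}}|+(a+b)N_j}a,\tag{3}$$
and the last two terms are $\mathcal O(h)$. For a downward crossing, exchange the two sides, exchange $a$ and $b$, and replace $M$ by $-M$.

(b) If $t\ge2V\lambda^*/b+D$, then w.h.p. $t\in[T_j,T_{j+1})$ for some $j$ such that $G_j$ occurs.

*Proof:* See Appendix C. ∎

A full cycle thus takes about $PD$ slots. Over order $D$ cycles, the timing errors add up to a fraction of a cycle.

**Lemma 3:** There is a constant $\chi$ such that, with $L=PD+\chi$, the following holds. Start the chain at an upward clean crossing $U_0$, and let $U_1,U_2,\dots$ be the later ones. If $n/D\to y\in(0,\infty)$, then
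$$(U_n-U_0-nL)/D\Rightarrow\mathcal N(0,P^3\Lambda y),$$
uniformly in the starting state.

*Proof:* See Appendix D. ∎

Let $U(t)$ be the last upward clean crossing up to slot $t$, or $0$ if there is none. Define the *phase* $\varphi_t\triangleq(t-U(t))/L\bmod1$. For a function $f$ on $\mathbb R/\mathbb Z$, let $\mathcal H_xf$ be its convolution with $\mathcal N(0,\Lambda x)$, and let $\mathcal H_\infty f\triangleq\int f$.

**Lemma 4:** Let $t\ge2V\lambda^*/b+3PD$.

(a) For fixed $\eta>0$, w.h.p. $m_t=+$ if $\varphi_t\in[\eta,\theta-\eta]$, and $m_t=-$ if $\varphi_t\in[\theta+\eta,1-\eta]$.

(b) Let $s/D^2\to x\in(0,\infty]$, and let $f$ be continuous or the indicator of an arc. Then, in probability,
$$\mathbb E[f(\varphi_{t+s})\mid\mathcal F_{t+D+1}]-\mathcal H_xf(\varphi_t+s/L)\to0.$$
In particular, $\varphi_t$ is asymptotically uniform if $t\ge2V\lambda^*/b+D^3$.

*Proof:* See Appendix E. ∎

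### B. Two Stable Schedules when $K=2$

We now describe the instance of Theorem 2. Fix a small $\mu>0$, and let
$$\mathbf u_1=\Big(\tfrac{\sqrt3}2,-\tfrac12\Big),\qquad\mathbf u_2=\Big(-\tfrac{\sqrt3}2,-\tfrac12\Big),\qquad\mathbf u_3=(0,1),\qquad\lambda^*=(\mu,10).$$
The strategies are the six orderings $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ of $\{1,2,3\}$. Set $c_1=c_2=0$ and
$$d^{(\sigma)}=-\tfrac{2\mu}3\big(\mathbf u_{\sigma_1}+\tfrac13\mathbf u_{\sigma_2}\big),\qquad r_0^{(\sigma)}=-\lambda^*\cdot d^{(\sigma)}.$$
Under $\sigma$, let $p_0,p_1,p_2$ be independent and $\{-1,0,1\}$-valued, with these means and with
$$\Pr\{p_1=0\}=\Pr\{p_2=0\}=\tfrac13,\qquad\Pr\{p_0=0\}=\tfrac13+\mu\,\mathrm{sgn}(\sigma).\tag{4}$$
To realize this in the model, let $\omega(t)$ contain one sample of $(p_0,p_1,p_2)$ for each $\sigma$, and let a user with no observation choose $\sigma$.

Each $p_k$ takes each of its values with probability $\frac13+\mathcal O(\mu)$. For small $\mu$, this gives **Assumption 1** and the first property in Theorem 2. The six drifts span the plane and sum to zero. Hence $q(\lambda)=\min_\sigma(\lambda-\lambda^*)\cdot d^{(\sigma)}$ is negative for $\lambda\ne\lambda^*$, which gives **Assumption 2**.

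Define the scores $y_i\triangleq\mathbf u_i\cdot(Q-V\lambda^*)/(\mu D)$. Step 1 sorts the scores in decreasing order. Give the three ranks of $\sigma$ the rates $\rho_{\sigma_1}=1$, $\rho_{\sigma_2}=\frac13$ and $\rho_{\sigma_3}=0$. Then
$$\text{under }\sigma,\quad y_i-y_j\text{ has drift }\rho_j-\rho_i\text{ per }D\text{ slots}.\tag{5}$$
The algorithm therefore acts as a priority scheduler for three queues whose service takes effect $D$ slots late.

Let $\sigma^0=(1,2,3)$. Obtain $\sigma^j$ from $\sigma^{j-1}$ by swapping the first two entries if $j$ is even, and the last two if $j$ is odd. This gives the cycle
$$123\to132\to312\to321\to231\to213\to123.$$
Put $g_j=\frac23$ for even $j$ and $g_j=\frac13$ for odd $j$. In the next lemma and its proof, one time unit is $D$ slots.

**Lemma 5:** Fix a sufficiently small $\eta>0$, and let $D$ be large and $V\ge D^3$. Suppose that:

- the strategy is $(2,1,3)$ throughout $[t_0-1,t_0)$;
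- at time $t_0$, we have $|y_1-y_2|\le\eta$ and $y_2-y_3\in[0.56,0.64]$;
- up to time $t_{\max}$, the martingale part of each $y_i-y_j$ changes by at most $\eta$ over every interval of length at most one.

Then there are times $t_0<t_1<\cdots$, defined as long as $t_j+1\le t_{\max}$, such that the strategy is $\sigma^j$ on $(t_j+6\eta,t_{j+1})$. The durations $\tau_j\triangleq t_{j+1}-t_j$ lie in $[0.55,0.85]$. With $\tau_{-1}\triangleq1$, they satisfy
$$\tau_j=1-g_j\tau_{j-2}+\mathcal O(\eta),\qquad j\ge1,\tag{6}$$
where the implied constant is absolute.

*Proof:* See Appendix G. ∎

Recursion (6) is a contraction, with fixed points $\frac35$ for even $j$ and $\frac34$ for odd $j$. Even permutations are therefore used for a fraction $\frac49+\mathcal O(\eta)$ of the time. Exchanging the labels $1$ and $2$ gives the reverse cycle, in which this fraction is $\frac59+\mathcal O(\eta)$. By (4), the cost reveals which cycle is running.

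## V. A Numerical Example

We evaluate Corollary 1 for the sensor of Sec. II, with the state distribution and power budget used in [4]. The observation takes the values $0,1,2,3$ with probabilities $0.1,0.7,0.1,0.1$. A report earns utility $\omega/3$ and uses unit power, and the budget is $1/3$. The strategies are the thresholds $1$, $2$ and $3$.

Here $\lambda^*=1/3$, and the strategies $-$ and $+$ report with probabilities $0.9$ and $0.2$. Thus $a=2/15$, $b=17/30$, $v_-=0.09$, $v_+=0.16$ and $\Delta_1=0.7$. This gives $P\approx6.49$, $\theta=17/21$ and $\Lambda\approx0.161$. The power consumption oscillates with a period of about $6.49D$, and its mixing time at $\epsilon=0.01$ is asymptotically about $0.58D^2$.

## VI. Concluding Remarks

With one constraint, a long delay makes DPP oscillate, and the $\beta_1$ coefficient decays as the phase of the oscillation diffuses. This takes order $D^2$ slots. With two constraints, the algorithm can also remember a direction of rotation, and the mixing time can be exponential in $D$.

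Our lower bound covers waiting times up to $e^{cD}$, and we make no claim about it in the limit $\alpha\to\infty$. It also uses six strategies that tie at $\lambda^*$. We do not know whether exponential mixing times occur when only $K+1$ strategies tie.

## Appendix A: Standard Results

We use the following facts.

1. *Azuma's inequality.* A martingale with increments bounded by $B'$ satisfies $\Pr\{\max_{u\le n}|M_u-M_0|>z\}\le2\exp(-z^2/(2nB'^2))$.
2. *Martingale central limit theorem* [11, Cor. 3.1]. Suppose the entries of a martingale difference array are bounded by constants tending to zero, and the sums of their conditional variances converge in probability to a constant $v$. Then the row sums converge in law to $\mathcal N(0,v)$.
3. *Overshoot theorem* [12, Ch. 3]. For a random walk with bounded steps and positive mean, the overshoot at first passage over a level converges in law as the level tends to infinity. In the arithmetic case the levels are taken on the lattice. Otherwise the limit law is continuous. In both cases, expectations of bounded monotone functions of the overshoot converge.
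4. *Entropy inequality.* By data processing, every event $\mathcal A$ satisfies $\widetilde{\Pr}\{\mathcal A\}\log(1/\Pr\{\mathcal A\})\le\mathrm{KL}(\widetilde{\Pr}\,\|\Pr)+\log2$.

## Appendix B: Proof of Lemma 1

Call the present slot $0$, and suppose that it is not settled. Let $\mathcal A$ be the event that some slot in $[0,D^2]$ is settled. Until then, every slot from $-D$ on is within $D+1$ slots of a change of side. So (1) applies, and every increment has conditional mean $-a$ or $b$.

A *run* is a maximal interval of slots on one side. We construct a law $\widetilde{\Pr}$ that produces ever longer runs by modifying the conditional laws of some increments. Nothing is modified after a settled slot. Let
$$\delta\triangleq D^{-1/5},\qquad\Gamma\triangleq\frac1a+\frac1b,\qquad J\triangleq\lceil\delta^{-1}\log^2D\rceil.$$

**The modified law.** The set $\Xi$ contains values of both signs. Force the first $\lceil D^{4/5}\rceil$ increments to equal $\max\Xi$ if slot $0$ is high, and $\min\Xi$ if it is low. Select the run containing slot $0$. Then perform $J$ stages as follows.

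Let $I=[i,i+\ell)$ be the selected run. We describe the case where $I$ is high; the other case is symmetric, with $a$ and $b$ exchanged. Unless a settled slot has occurred, $\ell\le D$. Hence $\ell$ is known by slot $u\triangleq i+D$. The increments $\xi_u,\dots,\xi_{u+\ell-1}$ have mean $-a$.

- **Case 1:** If $X_u\ge\ell/\Gamma+\delta\ell/2$, modify nothing and select the run containing $u$.
- **Case 2:** Otherwise, lower the means of these $\ell$ increments by $\delta$, by moving probability $\mathcal O(\delta)$ from $\max\Xi$ to $\min\Xi$. Select the run containing $u+\ell$.

In both cases, all increments modified so far have indices before the end of the newly selected run. The next stage modifies only increments after that run.

**Growth of the runs.** By Azuma's inequality, with $\widetilde{\Pr}$-probability $1-o(1)$, the martingale part of $X$ under $\widetilde{\Pr}$ changes by at most $\sqrt D\log D$ over every interval of at most $D+1$ slots in $[0,D^2]$. Suppose that this holds and that $\mathcal A$ fails. Let $I'=[i',i'+\ell')$ be the run selected after $I$, and write $E$ for any term of order $\sqrt D\log D$.

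In Case 1, $I'$ is high and starts after slot $i+\ell$, so its increments are unmodified. The queue rises to $X_u$ with drift at most $b$, and returns with drift at least $-a$. Thus
$$X_u\le b(u-i')+E,\qquad X_u\le a(i'+\ell'-u)+E.$$
Adding these with weights $1/b$ and $1/a$ gives
$$\ell'\ge\Gamma X_u-E\ge\ell(1+\Gamma\delta/2)-E.\tag{7}$$

In Case 2, we have
$$-X_{u+\ell}\ge\ell\Big(\frac{a^2}{a+b}+\frac\delta2\Big)-E.$$
This is positive when $\ell\ge cD^{4/5}$, and then $I'$ is low. During $I'$, the drift is at least $-(a+\delta)$ before $u+\ell$ and at most $b$ afterwards. The same argument gives
$$\ell'\ge\ell\Big(\frac{a^2}{a+b}+\frac\delta2\Big)\Big(\frac1{a+\delta}+\frac1b\Big)-E\ge\ell\Big(\frac ab+\frac{\Gamma\delta}4-\mathcal O(\delta^2)\Big)-E.\tag{8}$$
The last step uses $\Gamma/2-1/(a+b)\ge\Gamma/4$.

Give a run of length $\ell$ the weight $\ell/b$ if it is high, and $\ell/a$ if it is low. The first selected run has weight at least $cD^{4/5}$, and $E=o(\delta D^{4/5})$. By induction, (7) and (8) show that each stage multiplies the weight by at least $1+c\delta$.

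Each stage advances the start of the selected run by at most $2D$, so all $J$ stages finish before slot $D^2$. The last run is then longer than $D$, which contradicts the failure of $\mathcal A$. Hence $\widetilde{\Pr}\{\mathcal A\}\ge1/2$.

**Cost of the modification.** Each forced increment contributes $\mathcal O(1)$ to the relative entropy, and each increment modified in Case 2 contributes $\mathcal O(\delta^2)$. By the chain rule, the total is
$$\mathcal O(D^{4/5}+JD\delta^2)=\mathcal O(D^{4/5}\log^2D).$$
The entropy inequality completes the proof. ∎

## Appendix C: Proof of Lemma 2

(a) Write $T=T_j$. Since increments are bounded, (1) applies throughout $[T-D,T+PD]$. For $0\le u\le D$,
$$X_{T+u}=X_T+bu+M_{T+u}-M_T.$$
So these slots are high once $u>h/b$, and $N_j=\mathcal O(h)$.

Let $T'$ be the first low slot after $T+D$. For $D\le u\le\min\{T'-T,PD\}$,
$$X_{T+u}=X_T+bD-a(u-D)+(a+b)N(u)+M_{T+u}-M_T,$$
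where $N(u)\le N_j$ counts the low slots in $[T,T+u-D)$. This gives the bound on $|X|$, and shows that $T'-T=(1+b/a)D+\mathcal O(h)<(P-1)D$. Consequently $T'-1$ is settled, $T'=T_{j+1}$, and $N(T'-T)=N_j$. Setting $u=T'-T$ gives (3).

(b) Let $S$ be the first settled slot after $T_j$. Lemma 1 gives
$$\Pr\{S-T_j>nD^2\mid\mathcal F_{T_j}\}\le\big(1-e^{-D^{0.85}}\big)^n.$$
We have $|X_S|\le B(D+1)$. From $S$ until the next change of side, which is $T_{j+1}$, the drift points towards zero and has size at least $\min\{a,b\}$. Truncation of the queue at zero can only hasten this crossing. By Azuma's inequality, $T_{j+1}-S$ exceeds $n\ge CD$ with probability at most $2e^{-cn}$. Therefore, with $n_*\triangleq\exp(D^{0.86})$,
$$\Pr\{T_{j+1}-T_j>n\mid\mathcal F_{T_j}\}\le Ce^{-n/n_*}\quad\text{for all }n\ge0.$$
The same drift argument, started from the empty queue, shows that w.h.p. $T_0\le D+2V\lambda^*/b$.

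If $T_0\le t$ and the claimed event fails, then some slot $t-n$ is a clean crossing $T_j$ for which $G_j$ fails and $T_{j+1}-T_j>n$. By (2), this has probability at most
$$\sum_{n\ge0}\min\big\{2e^{-cD^{0.9}},Ce^{-n/n_*}\big\}=\mathcal O\big(n_*e^{-cD^{0.9}/2}\big)=o(1).$$
The bound does not depend on $t$. ∎

## Appendix D: Proof of Lemma 3

Relabel the crossings so that $T_0=U_0$. By (2), w.h.p. $G_0,\dots,G_{2n-1}$ all occur. Summing (3) then gives
$$U_n-U_0=nPD+W+\sum_{j<2n}\zeta_j.\tag{9}$$
Here $W$ is the sum of the increments of $M$ over $[T_0,T_{2n})$, weighted by $1/a$ after an upward crossing and by $-1/b$ after a downward one. The weights are predictable. We may stop the sum at $T_0+2nPD$, since w.h.p. this changes nothing.

By Lemma 2(a), the conditional variances in one cycle add up to
$$D\Big[\frac{v_-+(b/a)v_+}{a^2}+\frac{v_++(a/b)v_-}{b^2}\Big]+\mathcal O(h)=P^3\Lambda D+\mathcal O(h).$$
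The martingale central limit theorem gives $W/D\Rightarrow\mathcal N(0,P^3\Lambda y)$.

It remains to show that $\sum_{j<2n}\zeta_j=n\chi+o(D)$ in probability. Define $\zeta_j$ by its formula whether or not $G_j$ occurs. Consider an upward crossing $T_j$; downward crossings are symmetric.

First, $X$ evolves on $[T_j,T_j+D]$ as a random walk with drift $b$. Hence $N_j$ has an exponential tail, uniformly in the state, and $\mathbb E\zeta_j^2\le C$. Moreover,
$$\mathbb E[N_j\mid\mathcal F_{T_j}]=\psi(X_{T_j})+o(1),$$
where $\psi(z)$ is the expected total time that this walk, started at $z\ge0$ and run forever, spends below zero. The function $\psi$ is bounded and monotone.

Second, let $w=T_j+D+\lceil h/b\rceil+1$. Given $\mathcal F_{T_j}$, w.h.p. slot $w$ is settled and $X_w\ge bD/2$. From there until the next crossing, $X$ agrees w.h.p. with a random walk whose steps have the law of strategy $+$. By the overshoot theorem, the conditional expectation of any bounded monotone function of $|X_{T_{j+1}}|$ converges to a constant, uniformly in the state at $T_j$.

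Apply these two observations at the crossings $T_{j-1}$ and $T_j$. They give, uniformly for $j\ge1$,
$$\mathbb E[\zeta_j\mid\mathcal F_{T_{j-1}}]=\chi_\pm+o(1),$$
where the constant $\chi_\pm$ depends only on the direction of $T_{j-1}$.

Each $\zeta_j$ is $\mathcal F_{T_{j+1}}$-measurable. Thus the variables $\zeta_j-\mathbb E[\zeta_j\mid\mathcal F_{T_{j-1}}]$ with even $j$ are orthogonal, as are those with odd $j$. Their sum has second moment $\mathcal O(n)$. The directions alternate w.h.p., so the claim holds with $\chi\triangleq\chi_++\chi_-$. Substituting in (9) completes the proof. ∎

## Appendix E: Proof of Lemma 4

Apply Lemma 2(b) at slot $t-\lceil2PD\rceil$, and then apply (2) to the next $D^2$ clean crossings. W.h.p., the first two of these crossings occur by slot $t$, and all the corresponding events $G_j$ occur. Each cycle in this range has length $L+\mathcal O(h)$. Apart from $\mathcal O(h)$ slots near the crossings, it uses $+$ in its first $\theta L$ slots and $-$ in the rest. This proves (a).

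For (b), first let $x<\infty$ and let $f$ be continuous. Let $U_0$ be the first upward clean crossing at or after $t+D+1$. W.h.p., it is a bounded number of cycles after $U(t)$. Hence
$$(t-U_0)/L\equiv\varphi_t+o(1)\pmod1.$$
Let $n=\lfloor s/L\rfloor$, so that $n/D\to x/P$. By Lemma 3, $(t+s-U_n)/D$ is bounded in probability. So is the number of cycles between $U_n$ and $U(t+s)$. Therefore, with an error tending to zero in probability,
$$\varphi_{t+s}\equiv\varphi_t+\frac sL-\frac{U_n-U_0-nL}L+o(1)\pmod1.$$
Given $\mathcal F_{U_0}\supseteq\mathcal F_{t+D+1}$, the last fraction converges to $\mathcal N(0,\Lambda x)$, uniformly in the state. This proves the claim for finite $x$.

For $x=\infty$, apply the finite case from slot $t+s-\lfloor x'D^2\rfloor$. Then let $x'\to\infty$, using that $\mathcal H_{x'}f\to\int f$ uniformly. Indicators of arcs follow by approximation from above and below with continuous functions, since the kernel of $\mathcal H_x$ is bounded. ∎

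## Appendix F: Proof of Theorem 1

By passing to subsequences, it suffices to consider $t\ge\alpha$ and $s/D^2\to x\in[x_0,\infty]$. Let $\nu(y,\varphi)$ equal $\nu_{k,+}(y)$ for $\varphi\in[0,\theta)$, and $\nu_{k,-}(y)$ otherwise.

By Lemma 4, $\varphi_t$ is asymptotically uniform, and w.h.p. $\nu_{k,m_t}=\nu(\cdot,\varphi_t)$. The same holds at slot $t+s$. Condition successively on $\mathcal F_{t+s}$, $\mathcal F_{t+D+1}$ and $\mathcal F_t$, using Lemma 4(b) in the second step. This gives
$$\begin{aligned}\Pr\{p_k(t)=y,\ p_k(t+s)=y'\}&=\mathbb E\big[\mathbf 1\{p_k(t)=y\}\,\nu(y',\varphi_{t+s})\big]+o(1)\\&=\mathbb E\big[\mathbf 1\{p_k(t)=y\}\,(\mathcal H_x\nu(y',\cdot))(\varphi_t+s/L)\big]+o(1)\\&=\int_0^1\nu(y,\varphi)\,(\mathcal H_x\nu(y',\cdot))(\varphi+s/L)\,d\varphi+o(1).\end{aligned}$$

Let $f\triangleq\mathbf 1_{[0,\theta)}-\theta$. Subtracting the product of the marginals leaves
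$$\varrho\,(\nu_{k,+}-\nu_{k,-})\otimes(\nu_{k,+}-\nu_{k,-})+o(1),\qquad\varrho\triangleq\int_0^1f(\varphi)\,\mathcal H_xf(\varphi+s/L)\,d\varphi.$$
The total variation norm of this measure is $2\Delta_k^2|\varrho|+o(1)$.

For $j\ne0$, the $j$th Fourier coefficient of $f$ has modulus $|\sin(\pi j\theta)/(\pi j)|$, and $\mathcal H_x$ multiplies it by $e^{-2\pi^2j^2\Lambda x}$. Parseval's identity gives $2\Delta_k^2|\varrho|=\Phi_k(x,s/L)$, where $\Phi_k(\infty,\cdot)=0$. Finally, $\Phi_k(s/D^2,z)\to\Phi_k(x,z)$ uniformly in $z$. ∎

## Appendix G: Proof of Lemma 5

In the swap $\sigma^{j-1}\to\sigma^j$, one label moves up and one moves down. Let $f_j$ be the score of the former minus the score of the latter. For example, $f_0=y_1-y_2$, $f_1=y_3-y_2$ and $f_2=y_3-y_1$. In general,
$$f_j=f_{j-1}+f_{j+1}.\tag{10}$$
The algorithm chooses $\sigma^j$ if $f_j>0>f_{j+1}$. It chooses $\sigma^{j-1}$ or $\sigma^j$ if $f_{j-1}>0>f_{j+1}$. By (5), the drifts are as follows.

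| Strategy taking effect | Drift of $f_j$ | Drift of $f_{j+1}$ |
|---|---|---|
| $\sigma^{j-2}$ | $1$ | $g_j$ |
| $\sigma^{j-1}$ | $g_j$ | $1$ |

Let $t_{j+1}$ be the first slot after $t_j$ at which $f_{j+1}\ge0$. Put
$$e_j\triangleq1-\tau_{j-1},\qquad\hat\tau_j\triangleq-f_{j+1}(t_j)+(1-g_j)e_j.$$
We prove the following by induction.

(i) $|f_j(t_j)|\le\eta$.

(ii) On $[t_j-1,t_j)$, the strategy is $\sigma^{j-2}$ for a time $e_j$, then $\sigma^{j-2}$ or $\sigma^{j-1}$ for a time $6\eta$, and then $\sigma^{j-1}$.

(iii) $e_j+0.2\le\hat\tau_j\le0.85$.

For $j=0$, these follow from the hypotheses, since $e_0=0$. Assume them for $j$. The scores are then bounded, so during the next time unit $Q$ stays within $\mathcal O(D)$ of $V\lambda^*$ and is not truncated. Errors of order $1/D$ are absorbed in $\mathcal O(\eta)$.

The strategies in (ii) determine the drifts on $[t_j,t_j+1]$. For $0\le u\le1$, the table gives
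$$f_j(t_j+u)=\min\{u,e_j\}+g_j(u-e_j)^++\mathcal O(\eta),\tag{11}$$
$$f_{j+1}(t_j+u)=f_{j+1}(t_j)+g_j\min\{u,e_j\}+(u-e_j)^++\mathcal O(\eta).\tag{12}$$
For $u\le e_j$, the right side of (12) is at most $-0.2+\mathcal O(\eta)$. For $u\ge e_j$, it equals $u-\hat\tau_j+\mathcal O(\eta)$. Hence
$$\tau_j=\hat\tau_j+\mathcal O(\eta).\tag{13}$$
Scores change by $\mathcal O(1/D)$ per slot, so (i) holds for $j+1$.

Every drift in the table is at least $\frac13$. Thus $f_j(t_j+u)\ge u/3-2\eta$, and the strategy is $\sigma^j$ on $(t_j+6\eta,t_{j+1})$. For $u\le6\eta$, we have $f_j=\mathcal O(\eta)$ and $f_{j+1}\le-0.2+\mathcal O(\eta)$. Then $f_{j-1}>0$ by (10), so the strategy is $\sigma^{j-1}$ or $\sigma^j$. Since $\tau_j>e_j+6\eta$, the strategy on $[t_{j+1}-1,t_j)$ is $\sigma^{j-1}$. This proves (ii) for $j+1$.

Next, (10) and (11) give
$$-f_{j+2}(t_{j+1})=e_j+g_j(\tau_j-e_j)+\mathcal O(\eta).$$
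Using $1-g_{j+1}=g_j$ and $e_{j+1}=1-\tau_j$, we obtain
$$\hat\tau_{j+1}=g_j+(1-g_j)e_j+\mathcal O(\eta)=1-g_{j+1}\tau_{j-1}+\mathcal O(\eta).\tag{14}$$

The map $\tau\mapsto1-\frac23\tau$ sends $[0.55,0.65]$ into its interior. The map $\tau\mapsto1-\frac13\tau$ sends $[0.65,1]$ into the interior of $[0.65,0.85]$. Recall that $\hat\tau_0\in[0.56,0.64]$ and $\tau_{-1}=1$. For small $\eta$, (13) and (14) therefore keep $\tau_i$ and $\hat\tau_i$ in $[0.55,0.65]$ for even $i$, and in $[0.65,0.85]$ for odd $i\ge1$. In particular, $\hat\tau_{j+1}+\tau_j\ge1.2$ and $\hat\tau_{j+1}\le0.85$, which is (iii) for $j+1$.

This completes the induction, and (13) and (14) give (6). ∎

## Appendix H: Proof of Theorem 2

The assumptions and the first property were checked in Sec. IV-B. We show that each cycle is entered from empty queues with probability bounded below, and then that it persists.

**Entering the cycles.** Consider an auxiliary system that may use only $(1,2,3)$ and $(2,1,3)$. It coincides with the actual system as long as $y_3<\min\{y_1,y_2\}$.

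Its first queue is a one-constraint system with $a=b=2\mu/(3\sqrt3)$, $P=4$ and multiplier $\mu$. The increments of its second queue have the same law under both strategies, with mean $4\mu/9$. Since $p_1$ and $p_2$ are independent given the strategy, the two queue processes are independent.

Let $R\triangleq(y_1+y_2)/2-y_3$. This depends only on the second queue, and has drift $-\frac23$ per $D$ slots. Let $S$ be the first slot with $R\le0.63$. The second queue grows by at most one per slot, so $S\ge9V$. W.h.p., the following all hold in the auxiliary system.

- $S\le CV$, and $R\in[0.562,0.638]$ throughout $[S,S+D/10]$, by Azuma's inequality.
- The first queue has its first clean crossing at $T_0\le6V$, by Appendix C.
- All the events $G_j$ for crossings up to slot $S+D$ occur, by (2) and $V\le e^{\sqrt D}$.

Up to $T_0$, we have $R\ge6V/(\mu D)$ and $|y_1-y_2|/2\le V/D$. From $T_0$ to $S+D/10$, Lemma 2(a) gives $|y_1-y_2|/2\le\frac13+o(1)$, whereas $R\ge0.562$. Thus $y_3<\min\{y_1,y_2\}$ throughout, and the two systems agree w.h.p. up to slot $S+D/10$.

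The time $S$ is independent of the first auxiliary queue, and $S\ge2V\mu/b+D^3$. By Lemma 4, the phase at $S$ is asymptotically uniform. The period is $4D+\mathcal O(h)$, so $[S,S+D/10]$ contains an upward clean crossing with probability at least $1/40-o(1)$. At this crossing, the first two hypotheses of Lemma 5 hold. The same bound holds for a downward crossing, at which the hypotheses hold with the labels $1$ and $2$ exchanged.

**Staying in the cycles.** Fix a small $\eta$, and let $n\triangleq\lfloor e^{3cD}\rfloor$. By Azuma's inequality and a union bound, the third hypothesis of Lemma 5 holds w.h.p. up to slot $3n$, provided $c$ is a small enough multiple of $\eta^2\mu^2$.

Since $V=o(n)$, both cycles are entered long before slot $n$. By (6), the fraction of slots in $[n,2n)$ that use an even permutation is $\frac49+\mathcal O(\eta)$ with probability at least $1/40-o(1)$. It is $\frac59+\mathcal O(\eta)$ with probability at least $1/40-o(1)$ as well.

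**The mixing coefficient.** Let
$$A\triangleq\frac1n\sum_{t=n}^{2n-1}\mathbf 1\{p_0(t)=0\}.$$
By (4), the difference between $A$ and $\frac13+\frac\mu n\sum_t\mathrm{sgn}(m_t)$ is an average of bounded martingale differences. It therefore tends to zero in probability.

For small $\eta$ and large $D$, each of the events $\{A\le\frac13-\frac\mu{10}\}$ and $\{A\ge\frac13+\frac\mu{10}\}$ thus has probability at least $1/50$. Hence $\mathrm{Var}(A)\ge\mu^2/2500$.

On the other hand, $\alpha\le n$, so two summands at distance $s$ have covariance at most $\beta^{(0)}(s,\alpha)$. With $s_0\triangleq\lceil e^{cD}\rceil$, this gives
$$\mathrm{Var}(A)\le\frac{2s_0}n+\sup_{s\ge s_0}\beta^{(0)}(s,\alpha).$$
Since $s_0/n\to0$, the theorem follows with $\epsilon_0=\mu^2/3000$. ∎

## Appendix I: Proof of Theorem 3

We combine the attraction to the multiplier from [13], adapted to delay, with the contraction argument of [14]. Let $X_t\triangleq Q_t-V\lambda^*$.

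**Drift.** The function $q$ is concave and polyhedral with a unique maximizer. Hence $q(\lambda^*)-q(\lambda)\ge\gamma\|\lambda-\lambda^*\|$ on $\mathbb R_+^K$ for some $\gamma>0$. The vector $d^{(m_t)}$ is a supergradient of $q$ at $Q_t/V$, so $d^{(m_t)}\cdot X_t\le-\gamma\|X_t\|$. As $\|X_t-X_{t-D}\|\le BD$, we get
$$d^{(m_{t-D})}\cdot X_t\le-\gamma\|X_t\|+CD.$$
Truncation does not increase the distance to $V\lambda^*$, so
$$\|X_{t+1}\|\le\|X_t\|+\frac{2X_t\cdot\xi_t+B^2}{2\|X_t\|}.$$
Thus $\|X_t\|$ has conditional drift at most $-\gamma/2$ whenever $\|X_t\|\ge C'D$, and its increments are bounded by $B$. For a small constant $\eta>0$, the function $W(Z_t)\triangleq e^{\eta\|X_t\|}$ therefore satisfies
$$\mathbb E[W(Z_{t+n})\mid\mathcal F_t]\le\rho^nW(Z_t)+A,\tag{15}$$
with a constant $\rho<1$ and with $1\le A=e^{\mathcal O(D)}$. In particular, $\mathbb EW(Z_t)\le2A$ for $t\ge D+CV$.

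**A common state.** If $W(z)\le8A$, the queue is within $\mathcal O(D)$ of $q^\circ\triangleq\lfloor V\lambda^*\rfloor$. Prescribe unit increments that lead it to $q^\circ$, followed by zero increments. This reaches the state $(q^\circ,\dots,q^\circ)$ after a common number $n_0=\mathcal O(D)$ of slots. By **Assumption 1**, this has probability at least $\delta=e^{-\mathcal O(D)}$. We take $n_0$ large enough that $\rho^{n_0}\le1/2$.

**Contraction.** For two states, let
$$w\triangleq\frac{\delta\,(W(z)+W(z'))}{2A},\qquad\mathrm{dist}(z,z')\triangleq(2+w)\mathbf 1\{z\ne z'\}.$$
By (15), the expected value of $w$ after $n_0$ slots is at most $w/2+\delta$. Let $z\ne z'$.

If $w\ge4\delta$, any coupling has expected distance at most $2+3w/4\le(1-\delta/6)(2+w)$. If $w<4\delta$, both states have $W\le8A$, and we can couple them to meet with probability at least $\delta$. The expected distance is then at most $2-\delta+w/2\le(1-\delta/6)(2+w)$.

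Apply this coupling repeatedly to $Z_{t+D+1}$ and an independent copy of it. For $t\ge\alpha$, their expected distance is at most $4$. Now $p_k(t)$ is $\mathcal F_{t+D+1}$-measurable, and the conditional law of $p_k(t+s)$ is determined by $Z_{t+s}$. For $s>D$, it follows that
$$\beta^{(k)}(s,\alpha)\le2(1-\delta/6)^{\lfloor(s-D-1)/n_0\rfloor}.$$
This gives the stated bound. ∎

## References

[1] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[2] M. J. Neely, "Distributed stochastic optimization via correlated scheduling," *IEEE/ACM Trans. Netw.*, vol. 24, no. 2, 2016. arXiv:1304.7727.

[3] X. Wei, H. Yu, and M. J. Neely, "A probabilistic sample path convergence time analysis of drift-plus-penalty algorithm for stochastic optimization," arXiv:1510.02973, 2015.

[4] B. N. Bharath and P. Vaishali, "Time complexity analysis of a distributed stochastic optimization in a non-stationary environment," arXiv:1701.02560, 2017.

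[5] M. Mitzenmacher, "How useful is old information?" *IEEE Trans. Parallel Distrib. Syst.*, vol. 11, no. 1, 2000.

[6] E. Fridman, L. Fridman, and E. Shustin, "Steady modes in relay control systems with time delay and periodic disturbances," *J. Dyn. Syst. Meas. Control*, vol. 122, no. 4, pp. 732–737, 2000.

[7] T. Ohira and J. G. Milton, "Delayed random walks," *Phys. Rev. E*, vol. 52, p. 3277, 1995.

[8] T. Ohira, "Oscillatory correlation of delayed random walks," arXiv:cond-mat/9701066, 1997.

[9] G. Giacomin, C. Poquet, and A. Shapira, "Small noise and long time phase diffusion in stochastic limit cycle oscillators," arXiv:1512.04436, 2015.

[10] A. V. Pimenova and D. S. Goldobin, "Coherence of noisy oscillators with delayed feedback inducing multistability," arXiv:1509.08350, 2015.

[11] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

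[12] A. Gut, *Stopped Random Walks: Limit Theorems and Applications*, 2nd ed. Springer, 2009.

[13] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," *IEEE Trans. Autom. Control*, vol. 56, no. 4, 2011.

[14] M. Hairer and J. C. Mattingly, "Yet another look at Harris' ergodic theorem for Markov chains," in *Seminar on Stochastic Analysis, Random Fields and Applications VI*. Birkhäuser, 2011.
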